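# A sharp threshold for the oracle property in additive functional regression with infinitely many estimated scores

Claude

*Autonomous unpublished manuscript*

We study the estimation of one component function in a regression model that is additive in all the functional principal component scores of several dependent predictor functions. The model is not truncated and the eigenfunctions are unknown. The predictors are fully observed, centered and sub-Gaussian, with eigenvalues of order $k^{-a}$ and spacings at least of order $k^{-a-\gamma}$, where $1\le\gamma\le3/2$. The score of interest has a smooth conditional density satisfying an overlap condition. The components are twice differentiable, the $k$th has size $k^{-\alpha}$, and their tail sums are no larger than for uncorrelated terms.

For two or more predictors we show that the pointwise minimax rate is $n^{-\min\{2/5,\,(2\alpha-1)/(2\gamma+1)\}}$, up to logarithmic factors. Under the usual spacing $\gamma=1$, one estimator is equivalent to the oracle smoother for all $\alpha>11/10$, and no estimator attains the oracle rate when $\alpha<11/10$. The estimation of the scores is responsible for this threshold, since with the true scores the oracle property holds for all $\alpha\ge1$. The estimator is not claimed to be computationally efficient.

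*Keywords:* balancing weights; errors in predictors; functional additive model; functional principal component; minimax rate; oracle property

## 1. Introduction

For additive regression on several dependent predictor functions, the available distribution theory retains a fixed number of functional principal component (FPC) scores, although the model has infinitely many. In this paper we remove the truncation. Estimating the scores is harmless in the truncated model, but in the full model it has an unavoidable cost below a threshold that we determine.

Let $X_j\in L_2(\mathcal I_j)$, $1\le j\le d$, be centered random functions. Their covariance operators $\mathcal C_j$ have eigenvalues $\lambda_{j1}\ge\lambda_{j2}\ge\cdots>0$ and complete orthonormal eigenfunctions $\phi_{jk}$. With $\xi_{jk}=\langle X_j,\phi_{jk}\rangle$, the additive functional score model of Han, Müller and Park [10] is

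$$Y=f_0+\sum_{j=1}^d\sum_{k=1}^\infty f_{jk}(\xi_{jk})+\varepsilon,\qquad E(\varepsilon\mid X_1,\dots,X_d)=0. \tag{1}$$

For one predictor with independent scores, Müller and Yao [19] estimate each component by marginal smoothing. This fails when the scores are dependent. Han, Müller and Park assume that a fixed number of scores suffices and apply smooth backfitting [18]. They prove that estimated and true scores lead to the same limit law. Jeon and Van Bever [13] extend this theory to more general variables, again with finitely many scores.

In the full model, an omitted score that depends on the score of interest biases the estimate, so more and more scores must be included. However, with the usual eigenvalue spacing the squared error in the $k$th eigenfunction is of order $k^2/n$ [9, 24, 26]. Individual scores are therefore lost beyond $k\approx\sqrt n$. The question is whether a component of (1) can still be estimated as well as by an oracle who knows its argument and all other components.

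Let $k^{-\alpha}$ be the size of the $k$th component and $k^{-\gamma}$ the relative eigenvalue spacing. Under conditions (A1)–(A5) below, and for $d\ge2$, the minimax rate at a point is

$$n^{-2/5}+n^{-(2\alpha-1)/(2\gamma+1)} \tag{2}$$

up to logarithmic factors. When the second term is of smaller polynomial order, our estimator has the oracle bias and variance. When it is of larger order, knowing the eigenfunctions would improve the rate by a power of $n$.

For $\gamma=1$, the second term of (2) is the size of the tail of (1) beyond $n^{2/3}$ scores. Thus one can adjust for many more scores than one can estimate. The reason is that a true eigenfunction that cannot be recovered still has a small weighted $\ell_1$ norm in the empirical eigenbasis. We choose weights that balance all ridge functions with such directions at once. The lower bound shows that beyond $n^{2/3}$ scores, confounding can be hidden completely in the unknown eigenfunctions.

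Penalized estimators of the additive function based on estimated scores are studied in [25, 27]. Jiao and McKeague [14] bound the prediction risk in an infinite additive model whose scores refer to a fixed basis. Yan and Yao [26] treat eigenfunctions of growing index and the functional linear model. Inference for one component among many observed covariates is developed in [6, 8]. None of these gives the rate or the limit law for a component of (1) with unknown eigenfunctions and dependent scores.

Several of our tools have precedents. Smoothing the residuals of a pilot fit is the route to oracle properties in [12]. Correcting a pilot by balancing weights is due to [1, 11]; see also [7]. The function class is of the type studied in [2, 3]. Our spectral argument starts from a relative perturbation bound, as in [15], and the spreading of eigenvectors that it quantifies is familiar from the Rosenzweig–Porter model [23]. Hidden confounding as a source of lower bounds goes back to [20], and periodic ridge functions serve as hard instances in [21]. What we add is the $\ell_1$ bound for eigenfunctions, a multiscale balancing scheme that uses it, and the matching lower bound.

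The estimator is defined in Section 2, the results are stated in Section 3, and the proofs are in Section 4.

## 2. Methodology

### 2.1. Target and constraint

We observe $n$ independent copies $(X_1^i,\dots,X_d^i,Y^i)$ from (1). Put $\phi=\phi_{11}$, $T=\xi_{11}$, $f=f_{11}$ and $V=(X_1-T\phi,X_2,\dots,X_d)$. Collecting the other terms of (1) in $g$, we have

$$Y=f(T)+g(V)+\varepsilon .$$

Let $I=[-1,1]$ and $\operatorname{av}(\psi)=\frac12\int_I\psi$. We impose $\operatorname{av}(f)=0$ and $Ef_{jk}(\xi_{jk})=0$ for $(j,k)\ne(1,1)$. The target is $f(u)$ for a fixed $u\in(-1,1)$.

Let $K$ be a symmetric Lipschitz density supported on $[-1,1]$, let $K_h=h^{-1}K(\cdot/h)$, and let $n^{1/5}h\to c_h>0$. The *oracle estimator* $\hat f^*(u)$ is the local linear smoother of $Y^i-g(V^i)$ on $T^i$, $1\le i\le n$, with this kernel and bandwidth.

### 2.2. A norm built from the estimated eigenfunctions

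Split the sample into parts $S_1,S_2,S_3$ of size $m=\lceil n/\log n\rceil$ and the remainder $S_4$. Write $\mathbb P_s$ for the average over $S_s$.

Let $\tilde\phi$ be the leading eigenfunction of $\tilde{\mathcal C}=\mathbb P_1[X_1\otimes X_1]$. Its sign is fixed by $\langle\tilde\phi,e\rangle\ge0$, where $e$ is a given unit function. Set

$$\hat T=\langle X_1,\tilde\phi\rangle,\qquad \hat V=(X_1-\hat T\tilde\phi,X_2,\dots,X_d).$$

Let $\hat P_{jl}$ be the projections on the eigenspaces of $\hat{\mathcal C}_j=\mathbb P_2[X_j\otimes X_j]$, including its null space. There are at most $m+1$ of them for each $j$. With $s_{jl}=\max_{i\in S_1}\|\hat P_{jl}X_j^i\|$, define the dual pair of norms

$$N_j(v)=\sum_l s_{jl}\|\hat P_{jl}v\|,\qquad N_j^*(x)=\max_l\|\hat P_{jl}x\|/s_{jl}.$$

For a function $G$ of $x=(x_1,\dots,x_d)$, let $|G|_{\mathcal G}$ be the infimum of the total variations of signed measures that represent $G$ as a mixture of the functions

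$$x\mapsto(\langle x_j,v\rangle+t_0)_+,\qquad 1\le j\le d,\quad N_j(v)+|t_0|\le1 .$$

For functions $\psi$ on $I$, define $|\psi|_{\mathcal F}$ in the same way from $t\mapsto(t_1t+t_0)_+$ with $|t_1|+|t_0|\le1$.

### 2.3. Estimation of the component function

First, let $(\hat\psi,\hat g)$ minimize, to within $1/n$,

$$\mathbb P_3\big[\mathbb I(\hat T\in I)\{Y-\psi(\hat T)-G(\hat V)\}^2\big]+n^{-1/2}\big(|\psi|_{\mathcal F}+|G|_{\mathcal G}\big)^2, \tag{3}$$

and put $R=Y-\hat g(\hat V)$. Let $\ell^i$, $i\in S_4$, be the weights for which $\mathbb P_4[\ell R]$ is the local linear smoother of $R$ on $\hat T$ at $u$, with bandwidth $h$.

Next we remove the bias caused by $g-\hat g$, one scale at a time. Let $H_\nu=2^{-\nu}(1-|u|)$ for $0\le\nu\le J$, where $J$ is the largest integer with $H_J\ge n^{-1/6}$. Put

$$\omega_\nu=K_{H_\nu}(\hat T-u)\big/\mathbb P_4K_{H_\nu}(\hat T-u),\qquad \omega_{-1}=0 .$$

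For weights $r=(r^i:i\in S_4)$ that vanish when $\hat T^i\notin I$, define

$$D_\nu(r)=\sup_{|\psi|_{\mathcal F}\le1}\big|\mathbb P_4[r\psi(\hat T)]-\mathbb I(\nu=0)\operatorname{av}(\psi)\big|+\sup_{|G|_{\mathcal G}\le1}\big|\mathbb P_4[(r-\omega_\nu+\omega_{\nu-1})G(\hat V)]\big| .$$

Let $\hat r_\nu$ minimize $D_\nu(r)$ subject to $\mathbb P_4r^2\le H_\nu^2\log^2n$. The estimator is

$$\hat f(u)=\mathbb P_4[\ell R]-\sum_{\nu=0}^J\mathbb P_4[\hat r_\nu R]. \tag{4}$$

If a denominator in the construction vanishes, we set $\hat f(u)=0$.

The estimator involves no truncation point and uses none of the constants in the conditions below. The criteria (3) and $D_\nu$ are convex, but they require a search over ridge directions, for which we claim no efficient algorithm.

## 3. Theoretical properties

Fix $a>1$, $\alpha>1/2$, $\gamma\in[1,3/2]$ and a large constant $M$, and put

$$b=\alpha-\tfrac12,\qquad \kappa=\frac2{2\gamma+1}\in\Big[\frac12,\frac23\Big].$$

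Probability statements are uniform over the distributions satisfying the stated conditions. We write $A\prec B$ if $P(|A|>B\log^cn)\to0$ for some constant $c$.

### 3.1. Localization of the FPC estimators

We assume:

(A1) For all $j,k$, we have $M^{-1}k^{-a}\le\lambda_{jk}\le Mk^{-a}$ and the spacing condition $\lambda_{jk}-\lambda_{j,k+1}\ge M^{-1}k^{-a-\gamma}$. Also, $\langle\phi,e\rangle\ge M^{-1}$.

(A2) For all $j$ and $v$, $EX_j=0$ and $\|\langle X_j,v\rangle\|_{\psi_2}\le M\langle v,\mathcal C_jv\rangle^{1/2}$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

The case $\gamma=1$ is the spacing condition of [9]. The last part of (A1) fixes the sign of the score of interest.

**Proposition 1.** *Under* (A1) *and* (A2), *simultaneously for all $j$ and all $k\le2n^\kappa$,*

$$N_j(\phi_{jk})\prec\lambda_{jk}^{1/2}\big(1+k^\gamma n^{-1/2}\big).$$

*Without the spacing condition, $N_j(\phi_{jk})\prec\lambda_{jk}^{1/2}k^{1/2}$ simultaneously for $k\le n^{1/2}$.*

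The scores need not be independent here, and the first range extends past the indices at which eigenfunctions can be estimated consistently.

### 3.2. Theory for the untruncated model

The remaining conditions are as follows.

(A3) On $[-2,2]$, the marginal density $p(t)$ of $T$ is at least $M^{-1}$. Given $V$, the score $T$ has a continuously differentiable density $p(\cdot\mid V)$ there, and almost surely

$$p(t\mid V)^2+\{\partial_tp(t\mid V)\}^2\le M\,p(t'\mid V)\qquad\text{for all }t,t'\in[-2,2].$$

(A4) We have $|f_0|\le M$, and $|f|,|f'|,|f''|\le M$ on $[-2,2]$. For $(j,k)\ne(1,1)$, the first two derivatives of $z\mapsto f_{jk}(\lambda_{jk}^{1/2}z)$ are bounded by $Mk^{-\alpha}$. For all $j$ and $L\ge1$,

$$\Big\|\sum_{k>L}f_{jk}(\xi_{jk})\Big\|_2\le ML^{-b},$$

where $\|\cdot\|_2$ is the root mean square.

(A5) $E(\varepsilon^2\mid X_1,\dots,X_d)\le M$.

Condition (A3) is the only restriction on the dependence between predictors. For suitable $M$ it holds if $p(t\mid V)$ is bounded away from zero and has a bounded derivative. It also holds for jointly Gaussian predictors with $\operatorname{Var}(T\mid V)>0$. The nuisance scores need not have a joint density.

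The tail bound in (A4) follows from the derivative bound, with a larger constant, if the scores within each predictor are pairwise independent. The same is true if the standardized scores of each predictor satisfy a dimension-free Poincaré inequality. Compared with [10], we require lighter tails and, since the model is infinite, quantitative bounds on the eigenvalues and components.

Let $\mathcal P$ be the class of distributions satisfying (1) and (A1)–(A5).

**Theorem 1.** *For any $d\ge1$ there is a constant $c$ such that, uniformly over $\mathcal P$,*

$$\hat f(u)=\hat f^*(u)+o_p(n^{-2/5})+O_p\big(n^{-(2\alpha-1)/(2\gamma+1)}\log^cn\big).$$

*In particular, $\hat f(u)-\hat f^*(u)=o_p(n^{-2/5})$ if $\alpha>\alpha^*:=(7+4\gamma)/10$.*

The oracle has error $O_p(n^{-2/5})$ uniformly over $\mathcal P$. Suppose that $\alpha>\alpha^*$, that $f''$ and $\sigma^2(t)=\operatorname{Var}(\varepsilon\mid T=t)$ are continuous at $u$, and that $E(|\varepsilon|^3\mid X_1,\dots,X_d)$ is bounded. Then the classical limit law for $\hat f^*$ [5] gives

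$$n^{2/5}\{\hat f(u)-f(u)\}\xrightarrow{d}N\Big(\tfrac12c_h^2f''(u)\int t^2K(t)\,dt,\ \frac{\sigma^2(u)\int K^2}{c_h\,p(u)}\Big).$$

Unlike in Theorem 2 of [10], the variance is not divided by the probability that all scores fall in a prescribed box.

**Theorem 2.** *Let $d\ge2$ and let $M$ be sufficiently large. There is a constant $c_0>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_{P\in\mathcal P}\ P\Big(|\check f-f(u)|\ge c_0\,n^{-(2\alpha-1)/(2\gamma+1)}(\log n)^{-2\alpha-1}\Big)\ge\frac12,$$

*where the infimum is over all estimators. This remains true if $\phi_{11}$ and all eigenvalues are known and $X_2,\dots,X_d$ are Gaussian.*

The univariate lower bound $n^{-2/5}$ [22] applies to the submodel $g=0$. Hence Theorems 1 and 2 establish the minimax rate (2), up to logarithmic factors. The oracle rate is unattainable for $\alpha<\alpha^*$, and $\alpha^*=11/10$ when $\gamma=1$. We do not decide the boundary case $\alpha=\alpha^*$.

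The last theorem isolates the roles of the unknown eigenfunctions and of the spacings.

**Theorem 3.** (i) *Suppose that the eigenfunctions are known. In* (4), *take $\tilde\phi=\phi$, and let the $\hat P_{jl}$ be the projections on $\phi_{j1},\dots,\phi_{jn}$ and on their orthogonal complement. Then, for some $c$ and uniformly over $\mathcal P$,*

$$\hat f(u)=\hat f^*(u)+o_p(n^{-2/5})+O_p\big(n^{-\min\{b,\ b/2+1/6\}}\log^cn\big).$$

(ii) *Suppose that the eigenfunctions are unknown and that the spacing condition in* (A1) *is imposed only for $j=k=1$. If $\alpha\ge3/2$, the estimator* (4) *satisfies $\hat f(u)-\hat f^*(u)=o_p(n^{-2/5})$.*

By (i), the true scores give the oracle property for $\alpha>29/30$. For every $\alpha<\alpha^*$ we have $\min\{2/5,b,b/2+1/6\}>\kappa b$, so they give a rate that is polynomially faster than any estimator can achieve without them. By (ii), the nuisance eigenvalues may even be tied if the components decay a little faster.

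A heuristic count explains the exponent. Each of the first $L$ eigenfunctions is confused with about $L^{2\gamma}/n$ neighbors, which leaves about $L^{2\gamma+1}/n$ unknown coefficients. This number reaches $n$ at $L=n^\kappa$, and the components beyond that index have total size $n^{-\kappa b}$.

## 4. Technical details

The constants $C,c>0$ may change from line to line, and $n$ is sufficiently large. Let $\epsilon^i$ be independent random signs. For independent copies of an array of at most $n+1$ Hilbert-valued variables $Z_l$,

$$E\max_l\Big\|\sum_{i\in S}\epsilon^iZ_l^i\Big\|\le C\big(|S|\log n\cdot E\max_l\|Z_l\|^2\big)^{1/2}. \tag{5}$$

Indeed, given the arrays, each norm is sub-Gaussian with scale $(\sum_i\|Z^i_l\|^2)^{1/2}$. We use this fact, symmetrization and the contraction principle as in [17, Chapters 4 and 6].

### 4.1. Proof of Proposition 1

Put $\sigma_{jl}^2=\operatorname{tr}(\hat P_{jl}\mathcal C_j)$. Given $S_2$, expanding in an orthonormal basis and using (A2) shows that $\|\hat P_{jl}X_j\|$ has second moment $\sigma_{jl}^2$ and sub-Gaussian norm at most $C\sigma_{jl}$. By the Paley–Zygmund inequality and a union bound, with probability tending to one,

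$$\sigma_{jl}/2\le s_{jl}\le C\sigma_{jl}\sqrt{\log n}\qquad\text{for all }j,l. \tag{6}$$

It therefore suffices to bound $\sum_l\sigma_{jl}\|\hat P_{jl}\phi_{jk}\|$. Drop the index $j$, fix $k$, and put $\lambda=\lambda_k$ and $\Gamma=\hat{\mathcal C}-\mathcal C$. For $y>0$ let

$$A_y=\{(\mathcal C-\lambda)^2+y^2\}^{-1/2},\qquad \hat A_y=\{(\hat{\mathcal C}-\lambda)^2+y^2\}^{-1/2}.$$

*A relative perturbation bound.* Choose a constant $C_0$ such that $\lambda_l\ge2\lambda$ for $l<k/C_0$ and $\lambda_l\le\lambda/2$ for $l>C_0k$. These two ranges contribute $O(k)$ to $\sum_{l\ne k}\lambda_l/|\lambda_l-\lambda|$. Between them, $|\lambda_l-\lambda|\ge c|l-k|k^{-a-\gamma}$. Hence

$$\operatorname{tr}(\mathcal CA_y)\le\lambda/y+Ck^\gamma\log n,\qquad \|\mathcal CA_y\|\le1+\lambda/y. \tag{7}$$

We use Theorem 9 of Koltchinskii and Lounici [16]. For $m$ copies of a centered Hilbert-valued variable that is sub-Gaussian in the sense of (A2), with covariance $\Sigma$, and for $1\le t\le m$, it gives

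$$\|\hat\Sigma-\Sigma\|\le C\Big\{\Big(\frac{\|\Sigma\|\operatorname{tr}\Sigma}m\Big)^{1/2}+\frac{\operatorname{tr}\Sigma}m+\|\Sigma\|\Big(\frac tm\Big)^{1/2}\Big\}$$

with probability at least $1-e^{-t}$. Apply this to $A_\eta^{1/2}X$, with $t=2\log n$ and

$$\eta=\lambda\,(m^{-1/2}+k^\gamma/m)\log^2n .$$

Since $k^\gamma\le Cn^{3/4}$, we have $\eta\le\lambda$, and by (7) the bound tends to zero uniformly in $k$. Also, $A_y^{1/2}A_\eta^{-1/2}$ is a contraction for $y\ge\eta$. Thus, with probability at least $1-n^{-2}$,

$$\|A_y^{1/2}\Gamma A_y^{1/2}\|\le1/2\qquad\text{for all }y\ge\eta. \tag{8}$$

*Comparison of resolvents.* Let $z=\lambda+\mathrm iy$ with $y\ge\eta$. The operator $A_y^{1/2}(\hat{\mathcal C}-z)A_y^{1/2}$ is the sum of the unitary operator $(\mathcal C-z)A_y$ and the operator in (8). Its inverse therefore has norm at most 2, and

$$|\langle x,(\hat{\mathcal C}-z)^{-1}x\rangle|\le2\langle x,A_yx\rangle\qquad\text{for all }x.$$

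Taking imaginary parts gives $y\hat A_y^2\preceq2A_y$. For real $x$,

$$\frac1{\sqrt{x^2+\eta^2}}\le2\int_\eta^\infty\frac{dy}{x^2+y^2},\qquad \int_\eta^\infty\frac{dy}{y\sqrt{x^2+y^2}}\le\frac{C\log(2+|x|/\eta)}{\sqrt{x^2+\eta^2}} .$$

As $\|\mathcal C\|\le M$ and $\eta\ge n^{-C}$, it follows that

$$\hat A_\eta\preceq2\int_\eta^\infty\hat A_y^2\,dy\preceq4\int_\eta^\infty y^{-1}A_y\,dy\preceq C(\log n)A_\eta. \tag{9}$$

*Conclusion.* We have $(\hat{\mathcal C}-\lambda)\phi_k=\Gamma\phi_k$ and $\phi_k=\eta^{1/2}A_\eta^{1/2}\phi_k$. The inequality $(x^2+\eta^2)^{1/2}\le\eta+x^2(x^2+\eta^2)^{-1/2}$, with (9) and (8), yields

$$\langle\phi_k,\hat A_\eta^{-1}\phi_k\rangle\le\eta+\langle\Gamma\phi_k,\hat A_\eta\Gamma\phi_k\rangle\le\eta+C\eta\log n\,\|A_\eta^{1/2}\Gamma A_\eta^{1/2}\|^2\le C\eta\log n .$$

The operator $\hat A_\eta$ is scalar on the range of each $\hat P_l$. By the Cauchy–Schwarz inequality and (9),

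$$\Big(\sum_l\sigma_l\|\hat P_l\phi_k\|\Big)^2\le\langle\phi_k,\hat A_\eta^{-1}\phi_k\rangle\operatorname{tr}(\mathcal C\hat A_\eta)\le C\eta\log^2n\,\operatorname{tr}(\mathcal CA_\eta). \tag{10}$$

By (7), this is at most $C\lambda(1+k^\gamma m^{-1/2})^2\log^5n$. A union bound over $k$ proves the first claim.

For the second claim take $\eta=\lambda$. Then $\|\mathcal CA_\eta\|\le2$ and $\operatorname{tr}(\mathcal CA_\eta)\le\sum_l\min(2,\lambda_l/\lambda)\le Ck$. So (8)–(10) hold for $k\le n^{1/2}$ without any spacing condition. □

### 4.2. Preliminary results

In this subsection the spacing condition is needed only for $j=k=1$, and the projections may also be those of Theorem 3(i), for which (6) remains valid. We suppose that, for deterministic $\Lambda_k\ge1$ and $\bar L\le n$,

$$N_j(\phi_{jk})\prec\lambda_{jk}^{1/2}\Lambda_k\qquad\text{simultaneously for all }j\text{ and }k\le\bar L. \tag{11}$$

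Define

$$W_L=\sum_{k\le L}k^{-\alpha}\Lambda_k,\qquad \mathcal E(H)=\min_{L\le\bar L}\big\{L^{-b}+W_L(nH^3)^{-1/2}\big\},\qquad \rho=\mathcal E(n^{-1/6}).$$

Note that $W_L\ge1$, so that $\rho\ge n^{-1/4}$.

**Lemma 1.** *We have $\|\tilde\phi-\phi\|+N_1^*(\tilde\phi-\phi)\prec n^{-1/2}$. Moreover, for some $\delta_n=n^{-1/2}\log^cn$, with probability tending to one,*

$$|\hat T^i-T^i|\le\delta_n,\qquad |G(\hat V^i)-G(V^i)|\le\delta_n|G|_{\mathcal G}$$

*for all $i\in S_3\cup S_4$ and all $G$.*

**Proof.** Let $\tilde\lambda$ be the leading eigenvalue of $\tilde{\mathcal C}$. Since $\|\tilde{\mathcal C}-\mathcal C_1\|\prec n^{-1/2}$, Lemmas 4.2 and 4.3 of [4] give $|\tilde\lambda-\lambda_{11}|+\|\tilde\phi-\phi\|\prec n^{-1/2}$. Write

$$\tilde\phi-\phi=\tilde\lambda^{-1}(\tilde{\mathcal C}-\mathcal C_1)\tilde\phi+\mathcal C_1(\tilde\phi/\tilde\lambda-\phi/\lambda_{11}).$$

Given $S_2$, apply (5) to $Z_l=\hat P_{1l}X_1\otimes X_1/\sigma_{1l}$. This gives $\max_l\|\hat P_{1l}(\tilde{\mathcal C}-\mathcal C_1)\|/\sigma_{1l}\prec n^{-1/2}$. Also $\|\hat P_{1l}\mathcal C_1\|\le\lambda_{11}^{1/2}\sigma_{1l}$. With (6), the first claim follows.

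Next, $\lambda_{11}\|\hat P_{1l}\phi\|^2\le\sigma_{1l}^2$ implies $N_1^*(\phi)\le C$. The other claims follow from $\max_i\|X_1^i\|\prec1$, from

$$\hat V_1-V_1=(T-\hat T)\phi+\hat T(\phi-\tilde\phi),$$

and from $|G(\hat V)-G(V)|\le|G|_{\mathcal G}N_1^*(\hat V_1-V_1)$. □

From now on we condition on $S_1$ and $S_2$, on the event where (6), (11) and the first bound of Lemma 1 hold. The variable $B=\max\{1,N_1^*(V_1),\dots,N_d^*(V_d)\}$ satisfies $|G(V)|\le B|G|_{\mathcal G}$ and $\|B\|_{\psi_2}\le C\sqrt{\log n}$.

We treat the estimated score as a covariate in its own right. We have $\hat T=\langle\phi,\tilde\phi\rangle T+\langle V_1,\tilde\phi-\phi\rangle$. Define $\bar T$ by replacing the last summand by zero when its absolute value exceeds $1/4$. With probability tending to one, $\bar T^i=\hat T^i$ for all $i\in S_3\cup S_4$.

Given $V$, the variable $\bar T$ is an affine function of $T$, and $\bar T\in I$ implies $|T|\le2$. Let $\bar p(t\mid V)$ be its conditional density on $I$, and let $q(V)=\inf_{t\in I}\bar p(t\mid V)$. By (A3),

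$$\bar p(t\mid V)+|\partial_t\bar p(t\mid V)|\le C\sqrt{q(V)}\le C',\qquad Eq(V)\ge c . \tag{12}$$

Also $E\bar p(u\mid V)-p(u)\to0$.

Let $\mathcal B$ be the class of variables $F=\psi(\bar T)+G(V)$ with $|\psi|_{\mathcal F}+|G|_{\mathcal G}\le1$, and abbreviate $\mathbb I=\mathbb I(\bar T\in I)$.

**Lemma 2.** *Let $w$ be a function of one observation that vanishes when $\mathbb I=0$ and satisfies $E(w^2\mid V)\le\varsigma^2$. For $s=3,4$,*

$$E\sup_{F\in\mathcal B}|(\mathbb P_s-E)wF|\le C\varsigma n^{-1/2}\log^2n,\qquad E\sup_{F\in\mathcal B}|(\mathbb P_s-E)\mathbb IF^2|\le Cn^{-1/2}\log^2n .$$

**Proof.** Symmetrize. In the first supremum it suffices to consider the generating ridge functions, separately for each $j$ and for $\bar T$. The contraction principle removes the positive part. What remains is bounded by the sum of the $N_j^*(\sum_i\epsilon^i|w^i|V_j^i)$ and scalar sums of the same kind. Now apply (5) with $E(w^2B^2)\le C\varsigma^2\log n$.

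For the second supremum, $|\mathbb IF|\le B$, so contraction reduces it to the symmetrized first supremum with $w=\mathbb IB$. Then use $EB^4\le C\log^2n$. □

**Lemma 3.** *We have $|f|_{\mathcal F}\le C$. For each $L\le\bar L$ there is a deterministic function $g_L$ with $\|g(V)-g_L(V)\|_2\le CL^{-b}$ and $|g_L|_{\mathcal G}\prec W_L$.*

**Proof.** For $\varphi(z)=f_{jk}(\lambda_{jk}^{1/2}z)$, centering and (A4) give $|\varphi(0)|\le Mk^{-\alpha}$. The function

$$\varphi(0)+\varphi'(0)z+\int_0^{\log n}\{\varphi''(s)(z-s)_++\varphi''(-s)(-z-s)_+\}\,ds$$

equals $\varphi(z)$ for $|z|\le\log n$, and elsewhere differs from it by at most $2Mk^{-\alpha}|z|$. Substitute $z=\langle x_j,\phi_{jk}\rangle/\lambda_{jk}^{1/2}$. By (11), the resulting function has $\mathcal G$-norm $\prec k^{-\alpha}\Lambda_k$. By (A2), its $L_2$ error is at most $Ce^{-c\log^2n}$.

Let $g_L$ be $f_0$ plus the sum of these functions over $(j,k)\neq(1,1)$ with $k\le L$, and use the tail bound in (A4). The same Taylor formula on $I$ bounds $|f|_{\mathcal F}$. □

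For $G=G(V)$ write $\|G\|_q^2=E[q(V)G^2]$.

**Lemma 4.** *Let $\Delta_0=g-\hat g+\operatorname{av}(f-\hat\psi)$. Then*

$$|\hat g|_{\mathcal G}\prec n^{1/4}\rho,\qquad \|\Delta_0\|_2\prec n^{1/4}\rho,\qquad \|\Delta_0\|_q\prec\rho .$$

**Proof.** Let $L$ attain the minimum that defines $\rho$, and let $\hat t=|\hat\psi|_{\mathcal F}+|\hat g|_{\mathcal G}$. Put $\Psi=(\hat\psi-f)(\hat T)+(\hat g-g_L)(\hat V)$. By Lemmas 1 and 3, on $\{\hat T\in I\}$,

$$Y=f(\hat T)+g_L(\hat V)+\tau+\varepsilon,\qquad \mathbb P_3[\mathbb I\tau^2]\prec L^{-2b}+W_L^2/n .$$

By Lemmas 1 and 2, $\mathbb P_3[\mathbb I\varepsilon\Psi]\prec n^{-1/2}(\hat t+W_L)$. Compare (3) at $(\hat\psi,\hat g)$ and at $(f,g_L)$, and use $2\tau\Psi\le\Psi^2/2+2\tau^2$. This gives

$$\mathbb P_3[\mathbb I\Psi^2]+n^{-1/2}\hat t^{\,2}\prec L^{-2b}+n^{-1/2}W_L^2+n^{-1/2}\hat t .$$

Hence $\hat t\prec n^{1/4}\rho$ and $\mathbb P_3[\mathbb I\Psi^2]\prec\rho^2$. The first two claims follow.

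By Lemma 1 and the second bound of Lemma 2, passing from the empirical to the population mean costs at most $n^{-1/2}(\hat t+W_L)^2\prec\rho^2$, up to logarithms. Adding back $g-g_L$, we obtain

$$E\big[\mathbb I\{(f-\hat\psi)(\bar T)+(g-\hat g)(V)\}^2\big]\prec\rho^2 .$$

Bound $\bar p(t\mid V)$ below by $q(V)$ and apply Jensen's inequality in $t$. The left side is then at least $2\|\Delta_0\|_q^2$. □

**Lemma 5.** *Let $G=G(V)$ be chosen independently of $S_4$, and let $\pi(G)=E[\bar p(u\mid V)G]/E\bar p(u\mid V)$. For $(w,H)=(\omega_\nu,H_\nu)$ or $(\ell,h)$,*

$$\mathbb P_4[wG]-\pi(G)\prec H\|G\|_q+(nH)^{-1/2}\big(\|G\|_q\|G\|_2\big)^{1/2}.$$

**Proof.** For $s=0,1,2$, let $k_s=K_H(\bar T-u)\{(\bar T-u)/H\}^s$ and $\mu_s=\int t^sK(t)\,dt$. By (12),

$$\big|E[k_sG]-\mu_sE[\bar p(u\mid V)G]\big|\le CH\|G\|_q,\qquad E[k_s^2G^2]\le\frac CHE[\sqrt q\,G^2]\le\frac CH\|G\|_q\|G\|_2 .$$

Taking $G=1$ gives $\mathbb P_4k_s=\mu_sE\bar p(u\mid V)+O_p(H)$, because $nH^3\ge1$. Also, $\mathbb P_4k_0$ is bounded away from zero with probability tending to one.

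Insert these expansions into the formulas for the local constant and local linear smoothers. The claim follows from $\mu_0=1$, $\mu_1=0$ and $|\pi(G)|\le C\|G\|_q$. □

### 4.3. Proof of Theorems 1 and 3

We first prove that, under the conditions of Section 4.2,

$$\hat f(u)=\hat f^*(u)+o_p(n^{-2/5})+\mathcal R,\qquad \mathcal R\prec\max_{n^{-1/6}\le H\le1}H\mathcal E(H). \tag{13}$$

The bounds for a single $\nu$ come from first and second moments. They therefore hold simultaneously for the $O(\log n)$ values of $\nu$, at the cost of further logarithms.

Put $\Delta=g(V)-\hat g(\hat V)$, so that $R=f(T)+\Delta+\varepsilon$. Then

$$\hat f(u)=\mathbb P_4[\ell\{f(T)+\varepsilon\}]+\mathbb P_4[(\ell-\omega_J)\Delta]-\sum_{\nu=0}^J\mathbb P_4\big[\hat r_\nu R-(\omega_\nu-\omega_{\nu-1})\Delta\big]. \tag{14}$$

*Existence of balancing weights.* Fix $\nu$ and write $H=H_\nu$. Let

$$\omega_\nu^\circ=K_H(\bar T-u)/EK_H(\bar T-u),\qquad \omega^\circ_{-1}=0,\qquad \beta(V)=E(\omega_\nu^\circ-\omega_{\nu-1}^\circ\mid V).$$

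By (12), $E(\omega_\nu^\circ\mid V)=\bar p(u\mid V)/E\bar p(u\mid V)+O(H\sqrt q)$. Hence $|\beta|\le CH\sqrt q$, also for $\nu=0$. Moreover $E\beta=\mathbb I(\nu=0)$. Define

$$r=\frac{\mathbb I\,\beta(V)}{2\bar p(\bar T\mid V)},$$

with $r=0$ when $q(V)=0$. Direct integration gives

$$E(r\mid V)=\beta(V),\qquad E[r\psi(\bar T)]=\mathbb I(\nu=0)\operatorname{av}(\psi),\qquad E(r^2\mid V)\le CH^2 .$$

By Markov's inequality, $r$ satisfies the constraint on $\hat r_\nu$ except with probability $C/\log^2n$.

The displayed identities show that the population version of $D_\nu(r)$ is zero. Lemma 2 applies to $r$ with $\varsigma=CH$, and to $\omega_\nu^\circ$ and $\omega^\circ_{\nu-1}$ with $\varsigma=CH^{-1/2}$. Replacing $\omega_\nu^\circ$ by $\omega_\nu$ costs at most

$$|\mathbb P_4\omega_\nu^\circ-1|\max_iB^i\prec(nH)^{-1/2},$$

and similarly for $\nu-1$. Replacing $V$ by $\hat V$ has a cost $\prec n^{-1/2}$ by Lemma 1. Consequently

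$$D_\nu(\hat r_\nu)\le D_\nu(r)\prec(nH)^{-1/2}. \tag{15}$$

*The sum in* (14). Let $L$ attain the minimum in $\mathcal E(H)$. Where $\hat T\in I$, Lemma 1 gives $f(T)=f(\hat T)+O(\delta_n)$ and

$$\Delta=(g_L-\hat g)(\hat V)+(g-g_L)(V)+O(\delta_n|g_L|_{\mathcal G}).$$

We bound the contributions to the $\nu$th summand in turn.

- Since $\operatorname{av}(f)=0$, the terms $f(\hat T)$ and $(g_L-\hat g)(\hat V)$ contribute at most $D_\nu(\hat r_\nu)(|f|_{\mathcal F}+|g_L|_{\mathcal G}+|\hat g|_{\mathcal G})$. By (15) and Lemmas 3 and 4, this is $\prec(nH)^{-1/2}(W_L+n^{1/4}\rho)$.
- By the constraint on $\hat r_\nu$ and the Cauchy–Schwarz inequality, $\mathbb P_4[\hat r_\nu(g-g_L)]\prec HL^{-b}$.
- By Lemma 5, $\mathbb P_4[(\omega_\nu-\omega_{\nu-1})(g-g_L)]\prec HL^{-b}$. For $\nu\ge1$ the terms $\pi(g-g_L)$ cancel, and for $\nu=0$ the scale $H$ is constant.
- The weights $\hat r_\nu$ depend only on the predictors, so $\mathbb P_4[\hat r_\nu\varepsilon]\prec Hn^{-1/2}$.
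- The terms involving $\delta_n$ contribute $\prec n^{-1/2}W_L$.

Since $(nH)^{-1/2}n^{1/4}\le n^{-1/6}$, the summand is $\prec H\mathcal E(H)+n^{-1/6}\rho$.

*The second term in* (14). Both $\ell$ and $\omega_J$ have average one, and $\mathbb P_4|\ell|=O_p(1)$. We may therefore replace $\Delta$ by $\Delta_0(V)$, at a cost $\prec\delta_n|\hat g|_{\mathcal G}\prec n^{-1/4}\rho$. Lemmas 4 and 5 then give

$$\mathbb P_4[(\ell-\omega_J)\Delta_0]\prec H_J\rho+(nh)^{-1/2}n^{1/8}\rho\prec n^{-1/6}\rho .$$

As $n^{-1/6}\rho$ is the value of $H\mathcal E(H)$ at $H=n^{-1/6}$, the last two terms in (14) satisfy the bound on $\mathcal R$.

*The first term in* (14). Write it as $\sum_ia_i\{f(T^i)+\varepsilon^i\}$, with $a_i=0$ outside $S_4$, and let $a_i^*$ be the corresponding weights of $\hat f^*(u)$. Both sets of weights are uniformly $O_p(1/(nh))$ and, with probability tending to one, vanish unless $|T^i-u|\le2h$. There are $O_p(nh)$ such indices, and $o_p(nh)$ of them lie outside $S_4$.

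The kernel is Lipschitz, $\delta_n/h\to0$, and $E\bar p(u\mid V)-p(u)\to0$. With the moment expansions in Lemma 5 and their analogues for $T$, this gives $\max_{i\in S_4}|a_i-a_i^*|=o_p(1/(nh))$. Hence

$$\sum_i|a_i-a_i^*|=o_p(1),\qquad \sum_i(a_i-a_i^*)^2=o_p\big(1/(nh)\big).$$

The weights depend only on the predictors, so the two noise terms differ by $o_p(n^{-2/5})$. Each smoother reproduces linear functions of its own covariate, and the Taylor remainder of $f$ is $O(h^2)$ on the window. The signal terms therefore differ by $o_p(h^2)+O_p(\delta_n)$. This proves (13).

*Theorem 1.* The class $\mathcal P$ shrinks as $\alpha$ grows, so we may assume $\kappa b\le1/2$. By Proposition 1 we can take $\Lambda_k=1+k^\gamma n^{-1/2}$ and $\bar L=\lfloor2n^\kappa\rfloor$. As $1/\kappa=\gamma+1/2>b$,

$$W_L\prec L^{(1/2-b)_+}+n^{-1/2}L^{1/\kappa-b}.$$

For $n^{-1/6}\le H\le1$ choose $L=\lceil(nH^{3/2})^\kappa\rceil$. Then $L^{1/\kappa}\le CnH^{3/2}$ and $L\le Cn^{2/3}H\le CnH^3$. Therefore

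$$H\mathcal E(H)\prec HL^{-b}+(nH)^{-1/2}\le n^{-\kappa b}H^{1-3\kappa b/2}+n^{-5/12}\le n^{-\kappa b}+n^{-5/12}.$$

Since $5/12>2/5$ and $\kappa b=(2\alpha-1)/(2\gamma+1)$, Theorem 1 follows from (13).

*Theorem 3.* In (i), (6) gives $\Lambda_k=1$ and $\bar L=n$, and we may assume $b\le1/2$. With $L=\lfloor nH^3\rfloor$,

$$H\mathcal E(H)\prec H(nH^3)^{-b}\le n^{-b}+n^{-b/2-1/6}.$$

In (ii), Proposition 1 gives $\Lambda_k=k^{1/2}$ for $k\le n^{1/2}$, so $W_L\prec1$ when $\alpha\ge3/2$. With $L=\lfloor n^{1/2}\rfloor$ we obtain $H\mathcal E(H)\prec n^{-5/12}$. □

### 4.4. Proof of Theorem 2

We construct two mixtures of members of $\mathcal P$. In one, $T$ has no effect and is confounded with scores of high index. In the other, $T$ has an effect and there is no confounding.

*Construction.* Choose an even integer $w\asymp n^{1-\kappa}/\log n$ and a multiple $L$ of $w$ with $L\asymp n^\kappa\log^2n$. Put $\varrho=wL^{-\gamma}$. Since $\kappa(2\gamma+1)=2$ and $\kappa\ge1/2$,

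$$n/L=o(w),\qquad n\varrho^2=o(w),\qquad w\varrho^2\to0 . \tag{16}$$

Let $X_2$ be Gaussian with eigenvalues

$$\lambda_k=\begin{cases}k^{-a},&k\le L,\\ L^{-a}\exp\{-(k-L)L^{-\gamma}\},&L<k\le2L,\\ \lambda_{2L}(2L/k)^a,&k>2L.\end{cases}$$

These satisfy (A1). Divide $(L,2L]$ into blocks of $w$ consecutive indices. Starting from a fixed orthonormal basis, rotate each block by an independent Haar orthogonal matrix, and take the resulting functions $\phi_k$ as the eigenfunctions of $X_2$. Call the first $w/2$ indices of each block *active*, and let $\mathcal A$ be the set of active indices. Put $\zeta_k=\langle X_2,\phi_k\rangle/\lambda_k^{1/2}$.

Let $\chi(t)=\frac12\cos\{\pi(t-u)\}$ and $\theta=L^{1/2}(2L)^{-\alpha}\log^{-2}n$. With $\varphi$ the standard normal density, define

$$Q(t,y\mid z)=\tfrac14\{1+\chi(t)\sin z\}\,\varphi(y-\theta z),\qquad |t|\le2 .$$

In *model 1*, given $X_2$, draw $(T,Y)$ from $Q(\cdot\mid Z)$, where

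$$Z=L^{-1/2}\sum_{k\in\mathcal A}\sin(\zeta_k\log n).$$

In *model 0*, draw it from $Q(\cdot\mid Z^\circ)$, where $Z^\circ=L^{-1/2}\sum_{k\in\mathcal A}\sin U_k$ and the $U_k$ are uniform on $[0,2\pi]$ and independent of each other and of $X_2$.

In both models $T$ is uniform on $[-2,2]$, by the symmetry of $Z$ and $Z^\circ$. Let $X_1$ have first eigenfunction $e$ and first score $T$. All its other scores, and all scores of $X_3,\dots,X_d$, are independent normal variables with variances $k^{-a}$ in fixed bases. They carry no information, and we omit them below.

Conditions (A1)–(A3) hold in both models, for every rotation. In model 1, $f=0$ and $g=\theta Z$. The active components have their first two derivatives bounded by $(2L)^{-\alpha}$. They are independent, with total $L_2$ norm at most $\theta\le(2L)^{-b}$. Thus (A4) and (A5) hold.

In model 0, $g=0$ and

$$f(t)=E(Y\mid T=t)=\theta\,\chi(t)\,E(Z^\circ\sin Z^\circ).$$

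Here $\operatorname{av}(f)=0$, and (A4) and (A5) again hold. As $Z^\circ$ tends to $N(0,1/4)$ and has bounded variance, $E(Z^\circ\sin Z^\circ)\to e^{-1/8}/4$. The values of $f(u)$ in the two models therefore differ by an amount of order

$$\theta\asymp n^{-\kappa b}(\log n)^{-2\alpha-1}.$$

By the two-point argument for mixtures, it remains to show that the two laws of the sample, averaged over the rotations, have total variation distance tending to zero.

*Replacing one phase at a time.* Pass from model 1 to model 0 by replacing the $nL/2$ phases $\zeta_k^i\log n$ by the $U_k^i$, one at a time. Consider the step for the pair $(i,k)$. Let $\mathcal W$ consist of

- the observations $(X_2,T,Y)$ of all subjects other than $i$;
- all the uniform variables other than $U_k^i$;
- all eigenfunctions outside the block of $k$, and the active ones in that block other than $\phi_k$.

The law of $(\mathcal W,X_2^i)$ is the same before and after this step. The pair $(T^i,Y^i)$ is drawn from $Q(\cdot\mid z_0+L^{-1/2}\sin\vartheta)$, where $z_0$ is a function of $(\mathcal W,X_2^i)$ and $\vartheta$ is the phase being replaced.

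The first two $z$-derivatives of $Q$ have bounded $L_1$ norms. The $r$th Fourier coefficient of this density as a function of $\vartheta$ thus has $L_1$ norm at most $C/r^2$. The total variation distance for this step is therefore at most

$$C\sup_{r\in\mathbb Z\setminus\{0\}}E\,\big|E\big(e^{\mathrm ir\zeta_k^i\log n}\mid\mathcal W,X_2^i\big)\big| . \tag{17}$$

*The direction $\phi_k$ cannot be located.* Identify the span of the block with $\mathbb R^w$, and divide the block of $X_2$ by the square root of its largest eigenvalue. Given the rotation $O$, it has the density $p_O$ of $N(0,ODO^\top)$, where $D\preceq I_w$ is diagonal and $\|D-I_w\|\le\varrho$.

For centered normal densities, $\int p_1^2/p_2=\prod_s(1-\delta_s^2)^{-1/2}$, where the $1+\delta_s$ are the eigenvalues of $\Sigma_2^{-1}\Sigma_1$. For covariances close to the identity this gives

$$\int p_1^2/p_2\le\exp\big(C\|\Sigma_1-\Sigma_2\|_{\mathrm{HS}}^2\big). \tag{18}$$

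Condition on the eigenfunctions and uniform variables in $\mathcal W$. Then $\phi_k$ and the inactive vectors of its block form a Haar frame of a known subspace of dimension $w/2+1$. Draw $v$ independently and uniformly from the unit sphere of this subspace. Let $\Pi$ be the reflection that exchanges $\phi_k$ and $v$, and put $\tilde O=\Pi O$.

Given $\phi_k$, the reflected frame is again Haar. Hence $\tilde O$ is independent of $\phi_k$. The other active vectors are unchanged by $\Pi$.

Let $P_O$ and $P_{\tilde O}$ be the laws of the observations in $\mathcal W$ under the two rotations. The block covariances differ by a matrix of rank at most two and norm at most $2\varrho$. For each subject, the argument $z$ of $Q$ changes by at most $2L^{-1/2}$, and

$$\int Q(\cdot\mid z)^2/Q(\cdot\mid\tilde z)\le e^{C(z-\tilde z)^2}.$$

By (18) and (16),

$$\int dP_O^2/dP_{\tilde O}\le\exp\{Cn(\varrho^2+1/L)\}=e^{o(w)}. \tag{19}$$

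Let $\phi'$ be any possibly randomized unit vector computed from $\mathcal W$. If the observations follow $P_{\tilde O}$, then $\phi'$ is independent of $\phi_k$. In that case the bound for spherical caps gives $P(\langle\phi',\phi_k\rangle>1/2)\le e^{-w/16}$. By the Cauchy–Schwarz inequality and (19), under the actual law,

$$P\big(\langle\phi',\phi_k\rangle>1/2\big)\le e^{-w/32+o(w)}. \tag{20}$$

*The phase is nearly uniform.* Given $\mathcal W$, the part of $X_2^i$ outside the block is independent of $O$ and of the part inside it. It can be dropped from (17). If $x$ is the rescaled block, then $r\zeta_k^i\log n=t\langle x,\phi_k\rangle$ for a constant $t$ with $|t|\ge\log n$.

Let $O'$ be a conditionally independent copy of $O$ given $\mathcal W$, with corresponding vector $\phi_k'$. Let $p_0$ be the standard normal density on $\mathbb R^w$. By the Cauchy–Schwarz inequality, the expectation in (17) is

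$$E\int\big|E\big(e^{\mathrm it\langle x,\phi_k\rangle}p_O(x)\mid\mathcal W\big)\big|\,dx\le\Big(E\int e^{\mathrm it\langle x,\phi_k-\phi_k'\rangle}\frac{p_O(x)p_{O'}(x)}{p_0(x)}\,dx\Big)^{1/2}.$$

The function $p_Op_{O'}/p_0$ is a multiple of a centered normal density with covariance at least $I_w/2$. By the Cauchy–Schwarz inequality, (18) and (16), its mass is at most $e^{Cw\varrho^2}\le2$. The inner integral is therefore at most

$$2\exp\big(-t^2\|\phi_k-\phi_k'\|^2/4\big).$$

Now $\phi_k'$ is a randomized function of $\mathcal W$, so (20) applies to it. Outside the event in (20), $\|\phi_k-\phi_k'\|\ge1$. Hence (17) is at most

$$C\big(e^{-(\log n)^2/4}+e^{-cw}\big)^{1/2},$$

which is smaller than any power of $1/n$, because $w\ge cn^{1/3}/\log n$. Summing over the $nL/2$ steps shows that the total variation distance tends to zero. □
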